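# A Covariance-Free Bias–Variance Tradeoff for Approximately Equivariant Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Imposing a permutation symmetry on a model for graph signals lowers its variance and may introduce bias. Huang, Levie and Villar computed this tradeoff for linear regression with isotropic Gaussian signals, white noise and $n>Nd+1$ samples, where $N$ counts nodes and $d$ counts input channels. We prove a tradeoff for weight-tied least squares that holds for **every input covariance** as soon as $n>md+1$. Here $m$ is the largest multiplicity of an irreducible representation in the action on the nodes. For symmetries obtained by coarsening, $m$ is at most the number of clusters. The threshold is optimal, and the variance term is exactly the worst-case minimax risk. The proof rests on a sharp inequality: among sums of Gram matrices of i.i.d. centered Gaussian matrices, the real Wishart matrix has the largest normalized expected inverse trace. For isotropic signals we also find the exact risk at every sample size, including the overparameterized regime. In the original setting, we give an estimator that strictly improves the earlier formula for every target and every nontrivial group.

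## 1 Introduction

In many learning problems one graph carries all the data, and only the signals on its nodes change between examples. A subgroup $\mathcal G$ of the symmetric group $\mathcal S_N$ then defines a hypothesis class: the maps that commute with $\mathcal G$. Enlarging the group removes parameters, which can help even if the target does not have the larger symmetry.

Huang, Levie and Villar [1] quantified this effect for a linear target $\Theta$. They compute the ordinary least-squares estimate $\hat\Theta$ and take its group average $\Psi_{\mathcal G}(\hat\Theta)$. For standard Gaussian inputs and white noise of variance $\sigma^2$, their main theorem [1, Theorem 2] is equivalent to the following formula for the excess risk $\mathcal E$:

$$
\mathbb E\,\mathcal E\big(\Psi_{\mathcal G}(\hat\Theta)\big)=\|\Theta-\Psi_{\mathcal G}(\Theta)\|^2+\frac{\sigma^2D_{\mathcal G}}{n-Nd-1},\qquad n>Nd+1. \tag{1}
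$$

Here $D_{\mathcal G}$ is the dimension of the space of equivariant linear maps. Formula (1) needs more examples than nodes, however large the group is, and it needs the signal values at different nodes to be uncorrelated. Overparameterization, more realistic data models and partly symmetric models are left open in [1].

We address these questions for linear models by imposing the symmetry during the fit, as an equivariant network does. Our contributions are:

1. We prove a bias–variance tradeoff for Gaussian inputs with arbitrary covariance, allowing correlated and heteroscedastic noise. The threshold $Nd+1$ falls to $md+1$. No estimator has a smaller threshold or a smaller worst-case variance term. (See Section 3.)
2. For isotropic inputs we compute the risk exactly, for every group, linear target and sample size. For invariant covariances the optimal threshold is $\omega d+1$, where $\omega$ is the number of node orbits. (See Section 4.)
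3. We obtain bounds for graph coarsening that involve neither $N$ nor the covariance. We also show that a small asymmetric component improves (1) uniformly in the target. (See Section 5.)

### 1.1 Related Work

**Generalization of Equivariant Linear Models.** Formula (1) extends a result of Elesedy and Zaidi [2], who treat the averaged estimator at all sample sizes for isotropic inputs and exactly equivariant targets. Lawrence et al. [3] allow arbitrary Gaussian covariance, for a scalar output and an invariant target. They show that averaging after the fit can have unbounded risk, whereas fitting on $d_0$ invariant features has risk $\sigma^2d_0/(n-d_0-1)$. Mohammad et al. [4] compute a finite-sample risk in a model of partial symmetry. With an invariant scalar output, weight tying is regression on a subset of Gaussian features, whose risk is classical [5]. This corresponds to the trivial representation below. In other representations one example can supply several dependent rows of the design, and the approximation error need not be independent of the design. These are the two difficulties handled here.

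**Isotypic Decompositions.** Real, complex and quaternionic blocks appear in Andersson's invariant normal models [6]. Kohn et al. [7] use block decompositions for equivariant least squares with cyclic groups. Tahmasebi and Weber [8] show that ratios of multiplicities to dimensions govern the noiseless identification of equivariant linear dynamical systems. The same ratios locate the interpolation peaks in our Theorem 4.

**Regression with Dependent Rows.** The closest antecedent of our Lemma 1 is the work of Tu, Frostig and Soltanolkotabi [9]. For well-specified regression on independent Gaussian trajectories, they obtain the optimal rate up to a constant, once the number of trajectories is a sufficiently large multiple of the dimension. Lemma 1 gives the exact constant and threshold, and covers misspecification. Integration by parts for Wishart moments goes back to Stein and Haff [10]. Our identification of the minimax risk with an inverse trace follows the Gaussian-prior argument used by Mourtada [11].

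## 2 Problem Setup: Weight-Tied Regression on a Fixed Graph

**Notations.** We write $\mathbb F$ for $\mathbb R$, $\mathbb C$ or the quaternions $\mathbb H$. For matrices over $\mathbb F$, a star is the conjugate transpose, $\operatorname{tr}$ is the real part of the trace, $\langle P,Q\rangle=\operatorname{tr}P^*Q$, and $P^+$ is the pseudoinverse. Unmarked norms of matrices and of real-linear maps are Frobenius norms. A matrix is *Gaussian* if its real coordinates are jointly centered Gaussian, and *standard* if they are i.i.d. $\mathcal N(0,1)$.

**Equivariance.** A group $\mathcal G\le\mathcal S_N$ permutes the rows of signals in $\mathcal X=\mathbb R^{N\times d}$ and $\mathcal Y=\mathbb R^{N\times k}$. After flattening, a linear map has the form $X\mapsto\Theta^\top X$ with $\Theta\in\mathbb R^{Nd\times Nk}$. Let $\mathcal H_{\mathcal G}$ be the space of equivariant $\Theta$. Group averaging $\Psi_{\mathcal G}$ is the orthogonal projection onto it. Its dimension $D_{\mathcal G}$, written as an inner product of characters in [1], is $dk$ times the number of orbits on ordered pairs of nodes.

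**Multiplicities.** Let $\rho$ run over the irreducible real representations that occur in $\mathbb R^N$, with multiplicities $m_\rho$. The maps commuting with $\rho$ form a division algebra $\mathbb F_\rho$ of real dimension $\beta_\rho\in\{1,2,4\}$. Let $s_\rho$ be the dimension of $\rho$ over $\mathbb F_\rho$. Set

$$
a_\rho=dm_\rho,\qquad b_\rho=km_\rho,\qquad D_\rho=\beta_\rho a_\rho b_\rho,\qquad m=\max_\rho m_\rho .
$$

The isotypic components of $\mathcal X$ and $\mathcal Y$ are $\mathcal X_\rho=\mathbb F_\rho^{s_\rho\times a_\rho}$ and $\mathcal Y_\rho=\mathbb F_\rho^{s_\rho\times b_\rho}$, and $\sum_\rho D_\rho=D_{\mathcal G}$ (Appendix A). The trivial representation has multiplicity $\omega$, the number of node orbits. Thus $\omega\le m<N$ for every nontrivial group.

**Graph Signals and Learning Task.** We observe $n$ independent copies of

$$
Y=\Theta^\top X+\xi,\qquad X\sim\mathcal N(0,\Sigma),\qquad \mathbb E[\xi\mid X]=0,\qquad \mathbb E[\xi\xi^\top\mid X]\preceq\sigma^2I. \tag{2}
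$$

Both $\Theta$ and $\Sigma\succeq0$ are arbitrary. The noise is *white* if it is independent of $X$ with covariance $\sigma^2I$. The excess risk of $\Theta'$ and the bias of the class are

$$
\mathcal E(\Theta')=\|\Sigma^{1/2}(\Theta'-\Theta)\|^2,\qquad \mathsf B_{\mathcal G}=\min_{\Theta'\in\mathcal H_{\mathcal G}}\mathcal E(\Theta').
$$

The risk gap of [1] is a difference of two excess risks. When $\Sigma=I$, we have $\mathsf B_{\mathcal G}=\|\Theta-\Psi_{\mathcal G}(\Theta)\|^2$. With white noise and $n>Nd+1$, the error $\hat\Theta-\Theta$ is then centered with covariance $\sigma^2(n-Nd-1)^{-1}I$, so (1) holds for every $\Theta$.

**Weight-Tied Least Squares.** Our estimator is

$$
\hat\Theta_{\mathcal G}\in\operatorname*{arg\,min}_{\Theta'\in\mathcal H_{\mathcal G}}\sum_{i=1}^n\|Y_i-\Theta'^\top X_i\|^2,
$$

taken with least norm if the minimizer is not unique. It uses no knowledge of $\Sigma$ or $\sigma$.

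## 3 Generalization with Correlated Signals

In each isotypic component, one example contributes a Gaussian matrix whose entries can be correlated in any way. The next lemma shows that, for the inverse trace, such a matrix is always worth at least one ordinary observation. For $n>a+1$, write

$$
K_n(a)=\frac{n(n+a-1)}{(n-a-1)^2}.
$$

This increases with $a$, and equals $1+O(a/n)$ when $n\ge2a+2$.

**Lemma 1 (Wishart Extremality).** *Let $(x,e)\in\mathbb F^{s\times a}\times\mathbb F^s$ be jointly Gaussian, with $\mathbb E\,x^*x=I_a$ and $\mathbb E\,x^*e=0$. Take $n>a+1$ independent copies and put $H=\sum_ix_i^*x_i$. Then $H$ is almost surely invertible, and*

$$
\mathbb E\operatorname{tr}H^{-1}\le\frac a{n-a-1}, \tag{3}
$$

$$
\mathbb E\|e\|^2+\mathbb E\Big\|H^{-1}\sum_ix_i^*e_i\Big\|^2\le K_n(a)\,\mathbb E\|e\|^2. \tag{4}
$$

*Equality holds in (3) when one row of $x$ is real standard Gaussian and the other rows vanish.*

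The condition $\mathbb E\,x^*e=0$ only constrains a sum over rows, so it does not make $e$ independent of $x$. The lemma gives our main result. All proofs are in Appendix B.

**Theorem 2 (Covariance-Free Bias–Variance Tradeoff).** *In model (2), for every $\mathcal G\le\mathcal S_N$ and every $n>md+1$,*

$$
\mathbb E\,\mathcal E(\hat\Theta_{\mathcal G})\le\underbrace{K_n(md)\,\mathsf B_{\mathcal G}}_{\text{bias}}+\underbrace{\sigma^2\sum_\rho\frac{D_\rho}{n-m_\rho d-1}}_{\text{variance}}. \tag{5}
$$

The variance term is at most $\sigma^2D_{\mathcal G}/(n-md-1)$. For a nontrivial group and $\sigma>0$ it is strictly smaller than the variance term of (1), although it covers all covariances.

To describe its optimality, take Gaussian white noise with $\sigma>0$, and define

$$
\mathfrak M_n(\Sigma)=\inf_{\tilde\Theta}\ \sup_{\Theta\in\mathcal H_{\mathcal G}}\mathbb E\,\mathcal E(\tilde\Theta).
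$$

The infimum includes estimators that know $\Sigma$ and estimators that are not equivariant.

**Theorem 3 (Optimality).**

*(a) For every $n$ and $\Sigma$, the estimator $\hat\Theta_{\mathcal G}$ attains $\mathfrak M_n(\Sigma)$. If $\Sigma\succ0$, then $\mathfrak M_n(\Sigma)\ge\sigma^2D_{\mathcal G}/n$.*

*(b) For every $\mathcal G$,*

$$
\sup_{\Sigma\succ0}\mathfrak M_n(\Sigma)=\begin{cases}\displaystyle\sigma^2\sum_\rho\frac{D_\rho}{n-m_\rho d-1},&n>md+1,\\[2mm] \infty,&n\le md+1.\end{cases}
$$

*(c) Let $\mathcal G=\mathcal S_N$ with $N\ge3$, so that $m=1$. For every $n>d+1$ there is a noiseless instance of (2) with $\mathsf B_{\mathcal G}>0$ and $\mathbb E\,\mathcal E(\hat\Theta_{\mathcal G})\ge K_n(d)\,\mathsf B_{\mathcal G}/192$.*

Part (b) says that the threshold and the variance term in (5) are exact. Part (c) says that the squared denominator of $K_n$ is needed for this estimator.

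**Example 3.1.** Let $\mathcal G=\mathcal S_N$ with $N\ge2$, let $d=k=1$, and take an equivariant target and white noise. Theorem 2 gives risk at most $2\sigma^2/(n-2)$ for all $n\ge3$ and all $\Sigma$. At $n=N+2$ this is $N$ times smaller than (1). For correlated inputs the difference can be arbitrarily large. With $u=\mathbf 1/\sqrt N$, the output direction $u$ alone contributes

$$
\frac{\sigma^2(u^\top\Sigma u)(u^\top\Sigma^{-1}u)}{n-N-1}
$$

to the risk of $\Psi_{\mathcal G}(\hat\Theta)$, as in [3, Theorem 1]. This is unbounded in $\Sigma$.

## 4 Generalization with Invariant Signal Distributions

We now take $\Sigma=I$ and white noise, as in [1], and remove the restriction on $n$.

The target enters through the following quantities. Let $\theta_\rho$ be the squared norm of the $\rho$-block of $\Psi_{\mathcal G}(\Theta)$. The $\mathcal Y_\rho$-component of the map defined by $\Theta-\Psi_{\mathcal G}(\Theta)$ splits into real-linear maps

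$$
T_\rho:\mathcal X_\rho\to\mathcal Y_\rho,\qquad S_\rho:\mathcal X_\rho^\perp\to\mathcal Y_\rho .
$$

Hence $\mathsf B_{\mathcal G}=\sum_\rho(\|T_\rho\|^2+\|S_\rho\|^2)$. Omitting the subscript $\rho$, put

$$
p=ns,\qquad \ell=\min(p,a),\qquad \delta=|p-a|+1-\frac2\beta,
$$

$$
\gamma=\frac{(\ell-1)(\max(p,a)+1)}{(p-1)\,\delta},\qquad h=\frac a{\beta p+2}\,\mathbb E\|z^*T(zv^*)\|^2,
$$

with $\gamma=0$ if $\ell=1$. Here $z\in\mathbb F^s$ is standard, and $v$ is independent and uniform on the unit sphere of $\mathbb F^a$. The last expectation is a quadratic form in $T$ that does not depend on $n$. If $\mathbb F=\mathbb R$ and $T_{ij}\in\mathbb R^{s\times s}$ sends input column $i$ to output column $j$, then $h=\sum_{i,j}\|T_{ij}+T_{ij}^\top\|^2/(2p+4)$.

**Theorem 4 (Exact Risk at Every Sample Size).** *Let $\Sigma=I$, let the noise be white, and let $n\ge1$. If every $\delta_\rho$ is positive, then*

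$$
\mathbb E\,\mathcal E(\hat\Theta_{\mathcal G})=\mathsf B_{\mathcal G}+\sum_\rho\left[\Big(1-\frac\ell a\Big)\theta+\frac\ell\delta\Big(\sigma^2\beta sb+\|S\|^2\Big)+\frac\ell a\Big(h+\gamma\big(\|T\|^2-h\big)\Big)\right]. \tag{6}
$$

*If some $\delta_\rho\le0$ and $\sigma>0$, the risk is infinite.*

The first term in the bracket is the part of the equivariant signal that the sample does not see. The second is the cost of noise and of signal arriving from other components. The third is the cost of broken symmetry within the component. Each representation has its own interpolation threshold, at $n=a_\rho/s_\rho$. The largest belongs to the trivial representation, which gives a simple bound.

**Corollary 5 (Orbits in Place of Nodes).** *Suppose that $\Sigma\succ0$ commutes with $\mathcal G$ and the noise is white. For $n>\omega d+1$,*

$$
\mathbb E\,\mathcal E(\hat\Theta_{\mathcal G})\le\frac{n\,\mathsf B_{\mathcal G}+\sigma^2D_{\mathcal G}}{n-\omega d-1}. \tag{7}
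$$

*For $n\le\omega d+1$, we have $\mathfrak M_n(\Sigma)=\infty$.*

In (5) and (7), unlike in (1), the bias has a coefficient larger than one. On large graphs every estimator pays such a price.

**Proposition 6 (Necessity of Bias Inflation).** *Let $\Sigma=I$, let the noise be Gaussian and white, and let $\omega d+1<n<Nd$. Suppose that an estimator satisfies $\mathbb E\,\mathcal E\le K\,\mathsf B_{\mathcal G}+V$ for all $\Theta$, with finite constants $K,V$. Then*

$$
K\ge\frac{Nd-n}{Nd-\omega d}\cdot\frac{n-1}{n-\omega d-1}.
$$

As $N\to\infty$ with $n,d,\omega$ fixed, this matches the coefficient in (7) up to the factor $(n-1)/n$.

## 5 Generalization with Approximate Symmetries

A coarsening into $M$ clusters of sizes $c_1,\dots,c_M$ induces in [1] a group that contains $\mathcal S_{c_1}\times\dots\times\mathcal S_{c_M}$. A target is approximately equivariant there if its $L^2$ distance from its group average is at most $\kappa(\epsilon)$, where $\epsilon$ is the coarsening error. We use the same condition, without requiring an invariant input distribution.

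**Corollary 7 (Tradeoff via Graph Coarsening).** *In model (2), suppose that $\mathcal G\supseteq\mathcal S_{c_1}\times\dots\times\mathcal S_{c_M}$ and $\mathcal E(\Psi_{\mathcal G}(\Theta))\le\kappa(\epsilon)^2$. For $n>Md+1$,*

$$
\mathbb E\,\mathcal E(\hat\Theta_{\mathcal G})\le K_n(Md)\,\kappa(\epsilon)^2+\frac{\sigma^2dk\,(M^2+M)}{n-Md-1}.
$$

**Example 5.1.** Divide a $28\times28$ grid into $16$ equal patches, with $d=k=1$, as in an experiment of [1]. Let $\mathcal G$ permute the pixels within each patch. Formula (1) needs $n\ge786$, while Theorem 2 needs $n\ge18$. At $n=100$ it gives the bound $1.67\,\mathsf B_{\mathcal G}+3.25\,\sigma^2$ for every covariance.

Next we return to the exact hypotheses of (1). Mixing a restricted and an unrestricted estimator is a classical device, and a network version appears in [12]. Corollary 5 supplies a mixing weight that works for all targets and noise levels at once.

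**Corollary 8 (Uniform Improvement by Symmetry Breaking).** *Let $\Sigma=I$, let the noise be white with $\sigma>0$, let $n>Nd+1$, and let $\mathcal G$ be nontrivial. Set*

$$
t=1-\sqrt{1-\frac{\omega d+1}n},\qquad \tilde\Theta=(1-t)\hat\Theta_{\mathcal G}+t\hat\Theta .
$$

*Then for every $\Theta$,*

$$
\mathbb E\,\mathcal E(\tilde\Theta)\le\mathsf B_{\mathcal G}+\sigma^2\left[\frac{(1-t^2)D_{\mathcal G}}{n-\omega d-1}+\frac{t^2N^2dk}{n-Nd-1}\right]<\mathbb E\,\mathcal E\big(\Psi_{\mathcal G}(\hat\Theta)\big).
$$

Thus the risk gap of $\tilde\Theta$ over ordinary least squares always exceeds the gap in [1, Theorem 2].

Symmetry can also be broken inside the layer. Fix $L_1,\dots,L_r\in\mathbb R^{N\times N}$ and consider the maps $X\mapsto\sum_jL_jXW_j$, with weights $W_j\in\mathbb R^{d\times k}$. Equivariant layers arise when the $L_j$ are the indicator matrices of the orbits on pairs. If $A$ is the adjacency matrix, replacing $L_j$ by $AL_j$ or by the entrywise product $A\odot L_j$ gives the convolutional and local layers of [1], with fixed edge weights.

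**Corollary 9 (Layers with Broken Symmetry).** *In model (2), let $\mathsf B$ be the smallest excess risk in this class. For $n>rd+1$, least squares over the class has expected excess risk at most*

$$
K_n(rd)\,\mathsf B+\frac{\sigma^2rdk}{n-rd-1}.
$$

## 6 Discussion

For Gaussian signals, the number of examples needed by an equivariant linear model is determined by multiplicities. The threshold is $\omega d+1$ when the covariance shares the symmetry, and $md+1$ for a bound that is uniform over covariances. The proof of Theorem 2 uses only the isotypic decomposition, so it also applies to finite-dimensional orthogonal representations of compact groups.

Some limits remain. The bias coefficient in Theorem 2 is shown to be sharp only up to an absolute constant, and only for weight-tied least squares. Below the thresholds, our exact formula needs isotropic inputs. All the results concern centered Gaussian inputs and linear targets.

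## References

[1] N. Huang, R. Levie and S. Villar. Approximately equivariant graph networks. *NeurIPS*, 2023. arXiv:2308.10436.

[2] B. Elesedy and S. Zaidi. Provably strict generalisation benefit for equivariant models. *ICML*, 2021.

[3] H. Lawrence, E. Hofgard, V. Portilheiro, Y. Chen, T. Smidt and R. Walters. To augment or not to augment? Diagnosing distributional symmetry breaking. arXiv:2510.01349.

[4] N. I. S. Mohammad, M. Hasan, M. B. A. Z. Shammo, H. Siddiki and J. Habib. The symmetry budget: How much group structure should a network architecture assume? arXiv:2611.33169.

[5] L. Breiman and D. Freedman. How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.* 78, 1983.

[6] S. Andersson. Invariant normal models. *Ann. Statist.* 3, 1975.

[7] K. Kohn, A.-L. Sattelberger and V. Shahverdi. Geometry of linear neural networks: Equivariance and invariance under permutation groups. arXiv:2309.13736.

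[8] B. Tahmasebi and M. Weber. Adaptive symmetry discovery for dynamical system identification. arXiv:2608.08091.

[9] S. Tu, R. Frostig and M. Soltanolkotabi. Learning from many trajectories. *J. Mach. Learn. Res.* 25, 2024.

[10] L. R. Haff. An identity for the Wishart distribution with applications. *J. Multivariate Anal.* 9, 1979.

[11] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50, 2022.

[12] M. Finzi, G. Benton and A. G. Wilson. Residual pathway priors for soft equivariance constraints. *NeurIPS*, 2021.

[13] J.-P. Serre. *Linear Representations of Finite Groups*. Springer, 1977.

## Appendix A. Parameterization and Gaussian Preliminaries

### A.1 Equivariant Maps in Isotypic Coordinates

We use the real form of Schur's lemma; see [13, §§12–13]. An irreducible orthogonal representation can be identified isometrically with $\mathbb F^s$, in such a way that its commuting maps are the right multiplications by scalars. Writing copies of the representation as columns gives isometries

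$$
\mathcal X=\bigoplus_\rho\mathbb F_\rho^{s_\rho\times a_\rho},\qquad \mathcal Y=\bigoplus_\rho\mathbb F_\rho^{s_\rho\times b_\rho}.
$$

The equivariant linear maps are exactly

$$
(x_\rho)_\rho\mapsto(x_\rho W_\rho)_\rho,\qquad W_\rho\in\mathbb F_\rho^{a_\rho\times b_\rho}.
$$

Such a map has squared Frobenius norm $\sum_\rho\beta_\rho s_\rho\|W_\rho\|^2$. Since the output components are orthogonal, the empirical and population losses both split into sums over $\rho$, whatever $\Sigma$ is.

The permutation representation on one orbit embeds in the real regular representation, in which $\rho$ has multiplicity $s_\rho$. Therefore

$$
a_\rho\le\omega d\,s_\rho. \tag{8}
$$

The spectral theorem and the singular value decomposition hold over each $\mathbb F$. Matrix calculus can be done in the real matrices of left multiplication, whose ordinary trace is $\beta$ times our $\operatorname{tr}$.

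### A.2 Inverse Traces of Standard Matrices

Let $Z\in\mathbb F^{p\times a}$ be standard, with nonzero squared singular values $\lambda_1,\dots,\lambda_\ell$. With $\ell$ and $\delta$ as in Section 4,

$$
\mathbb E\sum_j\lambda_j^{-1}=\frac\ell{\beta\delta}\quad\text{if }\delta>0, \tag{9}
$$

and the expectation is infinite otherwise. To see this, assume $p\ge a$, passing to $Z^*$ if needed. A diagonal entry of $(Z^*Z)^{-1}$ is the reciprocal squared distance of a column from the span of the others. That squared distance is $\chi^2$ with $\beta(p-a+1)=\beta\delta+2$ degrees of freedom.

## Appendix B. Proofs

### B.1 Proofs of Generalization with Correlated Signals

We start with two deterministic inequalities.

**Lemma 10.** *Let $U_1,\dots,U_n\in\mathbb F^{s\times a}$ satisfy $\sum_iU_i^*U_i\preceq I_a$. For all $B\in\mathbb F^{s\times a}$ and $q,r_1,\dots,r_n\in\mathbb F^s$,*

$$
\sum_i\|U_i^*B+B^*U_i\|^2\le2(a+1)\|B\|^2, \tag{10}
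$$

$$
\sum_i\|U_i^*q+B^*r_i\|^2\le(a+1)\|q\|^2+2\|B\|^2\sum_i\|r_i\|^2. \tag{11}
$$

*Proof.* For (10), add zero rows so that $s\ge a$. Apply the same left and right unitary transformations to $B$ and all the $U_i$, so that $B$ becomes diagonal with real entries $\tau_1,\dots,\tau_a$. Put $\pi_{jl}=\sum_i|(U_i)_{jl}|^2$. The hypothesis gives $\sum_j\pi_{jl}\le1$ for each $l$.

The $(j,l)$ entry of $U_i^*B+B^*U_i$ is $\tau_j(U_i)_{jl}+\tau_l\overline{(U_i)_{lj}}$. By Cauchy–Schwarz, the left side of (10) is at most

$$
\sum_{j,l\le a}(\tau_j^2+\tau_l^2)(\pi_{jl}+\pi_{lj})=2\sum_{j,l\le a}(\tau_j^2+\tau_l^2)\pi_{jl}\le2a\max_j\tau_j^2+2\sum_l\tau_l^2 .
$$

This proves (10).

For (11), let $P$ have columns $U_i^*q$, and let $R$ have columns $r_i$. Then

$$
PP^*=\sum_iU_i^*qq^*U_i\preceq\|q\|^2I_a .
$$

Hence $\|P\|^2\le a\|q\|^2$ and $\langle P,B^*R\rangle=\langle BP,R\rangle\le\|q\|\|B\|\|R\|$. It follows that

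$$
\|P+B^*R\|^2\le a\|q\|^2+2\|q\|\|B\|\|R\|+\|B\|^2\|R\|^2 .
$$

The middle term is at most $\|q\|^2+\|B\|^2\|R\|^2$. ∎

**Proof of Lemma 1.** If $e=0$, then (4) is trivial and only Step 1 is needed. Otherwise scale so that $\mathbb E\|e\|^2=1$. Write

$$
x_i=\sum_\alpha g_{i\alpha}C_\alpha,\qquad e_i=\sum_\alpha g_{i\alpha}c_\alpha,
$$

with finitely many independent real standard Gaussians $g_{i\alpha}$ and deterministic coefficients. The hypotheses become

$$
\sum_\alpha C_\alpha^*C_\alpha=I,\qquad\sum_\alpha C_\alpha^*c_\alpha=0,\qquad\sum_\alpha\|c_\alpha\|^2=1. \tag{12}
$$

Put $\nu=n-a-1$. For $\eta>0$, set $H_\eta=H+\eta I$ and $U_i=x_iH_\eta^{-1/2}$. These $U_i$ satisfy the hypothesis of Lemma 10. Every function differentiated below is smooth in $g$, with derivatives of polynomial growth. Gaussian integration by parts therefore applies. In particular $\mathbb E\,\Delta F=\mathbb E\,g\cdot\nabla F$, where $\Delta$ is the Laplacian in $g$.

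*Step 1: the inverse trace.* Let $F=\operatorname{tr}\log H_\eta$. For a fixed real vector $v=(v_\alpha)$, define

$$
\partial_{i,v}=\sum_\alpha v_\alpha\frac\partial{\partial g_{i\alpha}},\qquad C_v=\sum_\alpha v_\alpha C_\alpha,\qquad B_v=C_vH_\eta^{-1/2}.
$$

We have $\partial_{i,v}H_\eta=C_v^*x_i+x_i^*C_v$ and $\partial_{i,v}^2H_\eta=2C_v^*C_v$. By (10),

$$
\sum_i\partial_{i,v}^2F=2n\|B_v\|^2-\sum_i\|U_i^*B_v+B_v^*U_i\|^2\ge2\nu\|B_v\|^2. \tag{13}
$$

For the coordinate directions write $B_\alpha=C_\alpha H_\eta^{-1/2}$. By (12), $\sum_\alpha\|B_\alpha\|^2=\operatorname{tr}H_\eta^{-1}$. Also, $H$ is homogeneous of degree two in $g$. Thus

$$
\Delta F\ge2\nu\operatorname{tr}H_\eta^{-1},\qquad g\cdot\nabla F=2\operatorname{tr}(H_\eta^{-1}H)\le2a. \tag{14}
$$

Taking expectations gives $\mathbb E\operatorname{tr}H_\eta^{-1}\le a/\nu$. Monotone convergence as $\eta\downarrow0$ proves invertibility and (3). The equality case follows from (9) with $\beta=1$.

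*Step 2: a weighted inverse trace.* Let $J=\sum_i\|e_i\|^2$, so that $\mathbb EJ=n$. Each real coordinate of $e_i$ has the form $v_l\cdot g_i$, for a fixed vector $v_l$ and $g_i=(g_{i\alpha})_\alpha$. Integration by parts and (13) give

$$
\mathbb E\,\nabla J\cdot\nabla F=2\sum_{l,i}\mathbb E\,(v_l\cdot g_i)\,\partial_{i,v_l}F=2\sum_l\mathbb E\sum_i\partial_{i,v_l}^2F\ge0 .
$$

Using (14) and integrating by parts once more,

$$
2\nu\,\mathbb E[J\operatorname{tr}H_\eta^{-1}]\le\mathbb E[J\Delta F]=\mathbb E[J\,g\cdot\nabla F]-\mathbb E\,\nabla J\cdot\nabla F\le2an. \tag{15}
$$

*Step 3: the approximation error.* Consider

$$
\Lambda=\min_{w\in\mathbb F^a}\Big\{\sum_i\|e_i-x_iw\|^2+\eta\|w\|^2\Big\},
$$

whose minimizer is $\hat w=H_\eta^{-1}\sum_ix_i^*e_i$. Put

$$
r_i=e_i-x_i\hat w,\qquad q_\alpha=c_\alpha-C_\alpha\hat w,\qquad Q=\sum_\alpha\|q_\alpha\|^2 .
$$

By (12), $Q=1+\|\hat w\|^2$. Comparing with $w=0$ gives $\sum_i\|r_i\|^2\le J$.

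Write $\partial_{i\alpha}=\partial/\partial g_{i\alpha}$. Differentiating the normal equation $\sum_jx_j^*r_j=\eta\hat w$ gives

$$
\partial_{i\alpha}\hat w=H_\eta^{-1}(x_i^*q_\alpha+C_\alpha^*r_i).
$$

Since $\hat w$ is a stationary point, $\partial_{i\alpha}\Lambda=2\langle r_i,q_\alpha\rangle$. Consequently $g\cdot\nabla\Lambda=2\sum_i\|r_i\|^2\le2J$, and

$$
\tfrac12\partial_{i\alpha}^2\Lambda=\|q_\alpha\|^2-\langle x_i^*q_\alpha+C_\alpha^*r_i,\ \partial_{i\alpha}\hat w\rangle=\|q_\alpha\|^2-\|U_i^*q_\alpha+B_\alpha^*r_i\|^2 .
$$

Sum over $i$ and $\alpha$, and apply (11), to obtain

$$
\tfrac12\Delta\Lambda\ge\nu Q-2J\operatorname{tr}H_\eta^{-1}.
$$

Now $\mathbb E\,\Delta\Lambda=\mathbb E\,g\cdot\nabla\Lambda\le2n$. Together with (15), this gives $\nu\,\mathbb EQ\le n+2an/\nu$, that is, $\mathbb EQ\le K_n(a)$. Fatou's lemma as $\eta\downarrow0$ proves (4). ∎

**Proof of Theorem 2.** Choose an equivariant map that attains $\mathsf B_{\mathcal G}$. In the component $\rho$, with subscripts omitted, the model reads

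$$
y=xW+e+\xi_\rho,
$$

where $W$ is the block of this map. The pair $(x,e)$ is jointly Gaussian, because it is linear in $X$. Optimality of $W$ gives $\mathbb E\,x^*e=0$. The quantities $\mathbb E\|e\|^2$ sum over $\rho$ to $\mathsf B_{\mathcal G}$.

Diagonalize $\mathbb E\,x^*x$ by a unitary change of columns. Columns with eigenvalue zero vanish almost surely and affect neither loss, so we delete them. Rescale the others. We may thus assume that $\mathbb E\,x^*x=I_{a'}$ with $a'\le a_\rho$. If $a'=0$, the component contributes only $\mathbb E\|e\|^2$.

Otherwise $H=\sum_ix_i^*x_i$ is invertible by Lemma 1. The component contributes $\mathbb E\|e\|^2+\|\hat W-W\|^2$ to the excess risk, where

$$
\hat W-W=H^{-1}\sum_ix_i^*e_i+H^{-1}\sum_ix_i^*\xi_{i,\rho}.
$$

Given the inputs, the second term is centered. As a real-linear function of the noise it has squared Frobenius norm $\beta b\operatorname{tr}H^{-1}$. Its conditional second moment is therefore at most $\sigma^2\beta b\operatorname{tr}H^{-1}$, with equality for white noise.

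Apply (3) to this term and (4) to each column of $e$. The expected contribution is at most

$$
K_n(a')\,\mathbb E\|e\|^2+\frac{\sigma^2\beta ba'}{n-a'-1}.
$$

Both coefficients increase with $a'$. Summing over $\rho$ gives (5). ∎

**Proof of Theorem 3.** (a) Use the normalized coordinates of the preceding proof, with Gram matrices $H_\rho$. Give the real coordinates of the $W_\rho$ independent $\mathcal N(0,\sigma^2/\eta)$ priors. The Bayes risk is the expected trace of the posterior covariance, namely

$$
\sigma^2\sum_\rho\beta_\rho b_\rho\,\mathbb E\operatorname{tr}(H_\rho+\eta I)^{-1}.
$$

It is a lower bound on $\mathfrak M_n(\Sigma)$. Let $\eta\downarrow0$, reading the inverse trace of a singular matrix as $\infty$. If the limit is finite, the $H_\rho$ are almost surely invertible, and the limit is the risk of $\hat\Theta_{\mathcal G}$ at every equivariant target. In both cases,

$$
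\mathfrak M_n(\Sigma)=\sigma^2\sum_\rho\beta_\rho b_\rho\,\mathbb E\operatorname{tr}H_\rho^{-1}. \tag{16}
$$

If $\Sigma\succ0$, no column is deleted and $\mathbb EH_\rho=nI_{a_\rho}$. Jensen's inequality gives the stated lower bound.

(b) The upper bound follows from Theorem 2. For the lower bound, let each component $x_\rho$ have a real standard Gaussian first row and no other nonzero entries. Call the resulting covariance $\Sigma_0$. Each $H_\rho$ is then a real Wishart matrix of size $a_\rho$. By (9), its expected inverse trace is $a_\rho/(n-a_\rho-1)$ if $n>a_\rho+1$. Otherwise it is infinite, by (9) or by singularity.

To obtain positive definite covariances, add $\varepsilon X'$ to the input, where $X'$ is independent and standard. As $\varepsilon\to0$, the normalized Gram matrices converge almost surely to those for $\Sigma_0$. Fatou's lemma in (16) completes the proof.

(c) The representation $\mathbb R^N$ is the sum of the trivial representation and a real irreducible one of dimension $N-1\ge2$. Set the trivial input component to zero. In the other component, let the first two rows of $x\in\mathbb R^{(N-1)\times d}$ be

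$$
(g,\ u)\qquad\text{and}\qquad(\tau g',\ 0),\qquad\tau^2=\frac{n-d+1}n,
$$

and let the remaining rows vanish. Here $g,g'\in\mathbb R$ and $u\in\mathbb R^{d-1}$ are independent and standard. Let the target copy $g$ to the $(1,1)$ entry of the corresponding output component, and be zero elsewhere.

If the first column of $W$ is $(w_0,w')$, its excess risk is $(1-w_0)^2+\|w'\|^2+\tau^2w_0^2$. Hence $0<\mathsf B_{\mathcal G}\le\tau^2$.

Stack the samples into $\mathbf g,\mathbf g',\mathbf U$. Put $\chi=\|(I-\mathbf U\mathbf U^+)\mathbf g\|^2$ and $R=\chi/(\tau^2\|\mathbf g'\|^2)$. Least squares gives

$$
1-\hat w_0=\frac1{1+R},\qquad\hat w'=(1-\hat w_0)\,\mathbf U^+\mathbf g .
$$

The variables $\chi\sim\chi^2_{n-d+1}$, $\|\mathbf g'\|^2\sim\chi^2_n$ and $\mathbf U^+\mathbf g$ are independent. Thus $\mathbb ER=n/(n-2)\le3$, and Jensen's inequality gives $\mathbb E(1+R)^{-2}\ge1/16$. By (9), $\mathbb E\|\mathbf U^+\mathbf g\|^2=(d-1)/(n-d)$. Therefore

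$$
\mathbb E\,\mathcal E(\hat\Theta_{\mathcal G})\ge\frac{n-1}{16(n-d)}\ge\frac{n(n-1)}{16(n-d)(n-d+1)}\,\mathsf B_{\mathcal G}.
$$

To conclude, use $n+d-1\le2(n-1)$ and $(n-d)(n-d+1)\le6(n-d-1)^2$. ∎

### B.2 Proofs of Generalization with Invariant Signal Distributions

**Proof of Theorem 4.** Let $W_\rho$ be the blocks of $\Psi_{\mathcal G}(\Theta)$. By orthogonality,

$$
\mathcal E(\hat\Theta_{\mathcal G})=\mathsf B_{\mathcal G}+\sum_\rho\beta_\rho s_\rho\|\hat W_\rho-W_\rho\|^2 .
$$

Fix $\rho$. Stack the input components $x_i$ into a standard matrix $Z\in\mathbb F^{p\times a}$. Let $L$ be the real-linear map that applies $T$ to each of the $n$ blocks of rows, so that $\|L\|^2=n\|T\|^2$. The stacked output is $ZW+L(Z)+\Xi$, where $\Xi$ collects the noise and the values of $S$. The matrix $\Xi$ is centered and independent of $Z$, and $\mathbb E\|\Xi\|^2=n(\sigma^2\beta sb+\|S\|^2)$. We have

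$$
\hat W-W=-(I-Z^+Z)W+Z^+\Xi+Z^+L(Z). \tag{17}
$$

The first term is orthogonal to the other two, and the second is centered given $Z$. So the three second moments add.

*The first two terms.* Unitary invariance gives $\mathbb E\,Z^+Z=(\ell/a)I$. After multiplication by $\beta s$, the first term contributes $(1-\ell/a)\theta$. Unitary invariance and (9) also give

$$
\beta s\,\mathbb E\|Z^+\Xi\|^2=\frac{\beta s}p\,\mathbb E\|\Xi\|^2\ \mathbb E\sum_j\lambda_j^{-1}=\frac\ell\delta\big(\sigma^2\beta sb+\|S\|^2\big)
$$

when $\delta>0$. If $\delta\le0$ and $\sigma>0$, this term is infinite. From now on let $\delta>0$.

*Reduction of the third term.* In distribution,

$$
Z=\sum_{j\le\ell}\sqrt{\lambda_j}\,u_jv_j^*,
$$

where the $u_j$ and $v_j$ are columns of Haar unitary matrices of sizes $p$ and $a$, independent of each other and of the $\lambda_j$. Then

$$
\|Z^+L(Z)\|^2=\sum_{i\le\ell}\lambda_i^{-1}\Big\|\sum_{j\le\ell}\sqrt{\lambda_j}\,u_i^*L(u_jv_j^*)\Big\|^2 .
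$$

Changing the sign of one $v_j$ preserves the joint law, so the cross terms have mean zero. Let $\alpha_1=\mathbb E\|u_1^*L(u_1v_1^*)\|^2$ and $\alpha_2=\mathbb E\|u_2^*L(u_1v_1^*)\|^2$, with $\alpha_2=0$ if $p=1$. By exchangeability of the columns,

$$
\mathbb E\|Z^+L(Z)\|^2=\ell\alpha_1+\alpha_2\,\mathbb E\sum_{i\ne j}\frac{\lambda_j}{\lambda_i}. \tag{18}
$$

*The singular values.* The variable $\|Z\|^2\sim\chi^2_{\beta pa}$ is independent of $Z/\|Z\|$, and $\beta pa\ge\beta\delta+2>2$. Hence

$$
\mathbb E\sum_i\lambda_i^{-1}=\frac1{\beta pa-2}\,\mathbb E\sum_{i,j}\frac{\lambda_j}{\lambda_i}.
$$

By (9),

$$
\mathbb E\sum_{i\ne j}\frac{\lambda_j}{\lambda_i}=\frac{\ell(pa-2/\beta)}\delta-\ell=\frac{\ell(\ell-1)(\max(p,a)+1)}\delta=\ell(p-1)\gamma. \tag{19}
$$

*The singular vectors.* As a real vector, $u_1v_1^*$ has covariance $I/(\beta pa)$. Expanding in the basis $u_1,\dots,u_p$ gives

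$$
\alpha_1+(p-1)\alpha_2=\mathbb E\|L(u_1v_1^*)\|^2=\frac{\|T\|^2}{\beta sa}. \tag{20}
$$

The map $T$ is orthogonal to all maps $x\mapsto xW'$. So $\mathbb E\,x^*T(x)=0$ for standard $x\in\mathbb F^{s\times a}$. For a fixed unit vector $v$, the vector $z=xv$ is standard and independent of $x(I-vv^*)$. Multiplying on the left by $v^*$ therefore gives

$$
\mathbb E_z\,z^*T(zv^*)=0. \tag{21}
$$

Write $u_1=g/\|g\|$, where $g\in\mathbb F^p$ is standard with blocks $z_1,\dots,z_n$. Then $g^*L(gv^*)=\sum_iz_i^*T(z_iv^*)$. Given $v$, the summands are independent, and they are centered by (21). Since $\|g\|$ is independent of $u_1$ and $\mathbb E\|g\|^4=\beta p(\beta p+2)$,

$$
\alpha_1=\frac{n\,\mathbb E\|z^*T(zv^*)\|^2}{\beta p(\beta p+2)}=\frac h{\beta sa}. \tag{22}
$$

Substituting (19), (20) and (22) into (18) yields

$$
\beta s\,\mathbb E\|Z^+L(Z)\|^2=\frac\ell a\Big(h+\gamma\big(\|T\|^2-h\big)\Big).
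$$

This is the last term of (6). ∎

**Proof of Corollary 5.** Since $\Sigma^{1/2}$ commutes with $\mathcal G$, whitening the input preserves the class of equivariant maps. We may therefore take $\Sigma=I$. If $n\le\omega d+1$, the trivial component has a real Wishart Gram matrix of size $\omega d$, so (16) is infinite.

Now let $n>\omega d+1$ and fix $\rho$. By (8),

$$
\delta\ge\delta':=p-a-1\ge s(n-\omega d-1)>0,\qquad a+1\le s(\omega d+1). \tag{23}
$$

In particular $\ell=a$ and $p\ge3$. The least-squares solution is unique, so whitening does not change the fitted map. The noise term in (6) is at most $\sigma^2D_\rho/(n-\omega d-1)$, and the coefficient of $\|S\|^2$ is at most $(a+1)/\delta'$.

We next bound $h$. Fix $v$, and let $T_j$ denote output column $j$ of $T$. Each real coordinate of $z^*T_j(zv^*)$ has the form $\langle z\iota,T_j(zv^*)\rangle$ for a unit scalar $\iota$. This is a Gaussian quadratic form, centered by (21). Its second moment is at most twice the squared Frobenius norm of its matrix, which is $2\,\mathbb E_z\|T_j(zv^*)\|^2$. Sum over coordinates and columns, and use $\mathbb E\|T(zv^*)\|^2=\|T\|^2/a$. This gives

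$$
0\le h\le\frac{2\beta}{\beta p+2}\|T\|^2\le\frac2p\|T\|^2 .
$$

The expression $h+\gamma(\|T\|^2-h)$ is affine in $h$, so it suffices to bound it at $h=0$ and $h=2\|T\|^2/p$. The two coefficients of $\|T\|^2$ satisfy

$$
\delta'\gamma\le\frac{(a-1)(p+1)}{p-1}\le a+1,
$$

$$
\delta'\Big(\frac2p+\frac{p-2}p\gamma\Big)\le2+(a-1)\frac{(p-2)(p+1)}{p(p-1)}\le a+1 .
$$

By (23), the terms of the bracket in (6) that involve $S$ and $T$ total at most

$$
\frac{\omega d+1}{n-\omega d-1}\big(\|S\|^2+\|T\|^2\big).
$$

Summing over $\rho$ and adding $\mathsf B_{\mathcal G}$ proves (7). ∎

**Proof of Proposition 6.** Put $a=\omega d$. Split the $n\times Nd$ design as $[\mathbf X_0\ \mathbf X_1]$, where the $a$ columns of $\mathbf X_0$ are the invariant input coordinates. Fix an invariant unit vector $y_0\in\mathcal Y$. Consider the targets $\Theta=(w_0,w_1)y_0^\top$, with $w_0\in\mathbb R^a$ and $w_1\in\mathbb R^{Nd-a}$. For these, $\mathsf B_{\mathcal G}=\|w_1\|^2$.

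Take independent priors $w_0\sim\mathcal N(0,I/\eta)$ and $w_1\sim\mathcal N(0,\tau I)$. Reveal the noise to the learner, which can only lower the Bayes risk. The posterior is Gaussian on a translate of the kernel of the design, with precision form $\eta\|w_0\|^2+\|w_1\|^2/\tau$. That kernel is

$$
\{(-\mathbf X_0^+\mathbf X_1w,\ w):w\in\mathcal K\},\qquad\mathcal K=\ker\big((I-\mathbf X_0\mathbf X_0^+)\mathbf X_1\big),
$$

and $\dim\mathcal K=Nd-n$ almost surely. Let $P$ be the orthogonal projection onto $\mathcal K$. As $\eta\downarrow0$, the trace of the posterior covariance increases to

$$
\tau\big(Nd-n+\|\mathbf X_0^+\mathbf X_1P\|^2\big).
$$

Given $\mathbf X_0$, the matrix $\mathbf X_0^+\mathbf X_1$ is independent of $P$. By (9), the last display has mean $\tau(Nd-n)\big(1+\frac a{n-a-1}\big)$. Averaging the assumed bound over the prior therefore gives

$$
K\tau(Nd-a)+V\ge\tau(Nd-n)\frac{n-1}{n-a-1}.
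$$

Divide by $\tau$ and let $\tau\to\infty$. ∎

### B.3 Proofs of Generalization with Approximate Symmetries

**Proof of Corollary 7.** Let $\mathcal G_0=\mathcal S_{c_1}\times\dots\times\mathcal S_{c_M}$. Under $\mathcal G_0$, the space $\mathbb R^N$ consists of $M$ trivial representations and one further irreducible for each cluster with $c_j\ge2$. The latter are of real type and pairwise nonisomorphic. So the largest multiplicity for $\mathcal G_0$ is $M$, and $D_{\mathcal G_0}\le dk(M^2+M)$.

Restriction to a subgroup cannot decrease the largest multiplicity. Hence $m\le M$ for $\mathcal G$. Also $D_{\mathcal G}\le D_{\mathcal G_0}$ and $\mathsf B_{\mathcal G}\le\kappa(\epsilon)^2$. Apply Theorem 2. ∎

**Proof of Corollary 8.** Let $\mathbf X$ be the design, and let $\Gamma$ be the operator $\Theta'\mapsto\mathbf X^\top\mathbf X\Theta'$. Let $\Pi$ be the projection onto $\mathcal H_{\mathcal G}$ that is orthogonal for $\langle\cdot,\Gamma\cdot\rangle$. Then $\hat\Theta_{\mathcal G}=\Pi\hat\Theta$. With $\zeta=\hat\Theta-\Theta$ and $u=1-t$,

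$$
\tilde\Theta-\Theta=u(\Pi\Theta-\Theta)+\Pi\zeta+t(I-\Pi)\zeta .
$$

Given $\mathbf X$, the error $\zeta$ is centered with covariance $\sigma^2\Gamma^{-1}$. Since $\Gamma^{-1}\Pi^\top=\Pi\Gamma^{-1}$, the vectors $\Pi\zeta$ and $(I-\Pi)\zeta$ are uncorrelated. Therefore

$$
\mathbb E\,\mathcal E(\tilde\Theta)=u^2\,\mathbb E\|\Pi\Theta-\Theta\|^2+(1-t^2)\,\mathbb E\|\Pi\zeta\|^2+t^2\,\mathbb E\|\zeta\|^2 .
$$

By (7) with $\sigma=0$, the first term is at most $\mathsf B_{\mathcal G}$. Bound the second by (7) with $\Theta=0$, and use $\mathbb E\|\zeta\|^2=\sigma^2N^2dk/(n-Nd-1)$. This proves the first inequality.

Let $r=D_{\mathcal G}/(dk)$ be the number of orbits on pairs. Each product of two node orbits is invariant, and the square of a nonsingleton orbit splits into its diagonal and the rest. So $r\ge\omega^2+1$. By (1) and $n-\omega d-1=nu^2$, the second inequality is equivalent to

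$$
\frac{t^2u^2}{1-t^2}\,n\,(N^2-r)<rd\,(N-\omega). \tag{24}
$$

Put $\varepsilon=(\omega d+1)/n$. Then $t=\varepsilon/(1+u)$ and $1-t^2=u(2-u)$, so

$$
\frac{t^2u^2}{1-t^2}=\frac{\varepsilon^2u}{(1+u)^2(2-u)}\le\frac{\varepsilon^2}4 .
$$

Moreover, $N^2-r\le2N(N-\omega)$ and $(\omega d+1)^2\le2(\omega^2+1)d^2\le2rd^2$. The left side of (24) is thus at most $rd(N-\omega)\,Nd/n$. Since $n>Nd$ and $\omega<N$, (24) follows. ∎

**Proof of Corollary 9.** The maps in the class are $X\mapsto xW$, where $x=[L_1X,\dots,L_rX]\in\mathbb R^{N\times rd}$ is Gaussian and $W\in\mathbb R^{rd\times k}$ is unrestricted. The proof of Theorem 2 applies to this single block, with $\mathbb F=\mathbb R$, $s=N$, $a=rd$ and $b=k$. ∎
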